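# Can Any Efficient Algorithm Solve Non-Uniform Cooperative MARL When Mean-Field Control Cannot?

Claude

*Autonomous unpublished manuscript*

## Abstract

Mean-Field Control (MFC) solves a cooperative Multi-Agent Reinforcement Learning (MARL) problem by ignoring who interacts with whom. Much recent work seeks network-aware methods for the cases where this fails. We prove that, on general networks, such methods cannot enlarge the class of efficiently solvable models. Fix any finite-state model with Lipschitz reward and transition functions, and let the agents interact through an arbitrary doubly stochastic matrix of effective degree $d$. The horizon may be any finite number, or infinite under the usual condition on the discount factor. We give a network-free formula for a number $\Delta\ge0$ and show that it is exactly the worst-case error of MFC as $d\to\infty$. If $\Delta=0$, the MFC policy is within $\mathcal O(d^{-1/4})$ of the best centralized policy on every network. If $\Delta>0$, approximating the optimal value within some fixed constant is NP-hard, even for $N$ agents with $d\ge N^{0.99}$. The hardness holds for each such model individually.

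## 1 Introduction

The joint state space of a cooperative multi-agent system grows exponentially with the population size. MFC avoids this growth by optimizing the behaviour of one representative agent, and it is accurate when all pairs of agents interact equally [Gu et al., 2021]. In road, wireless and social networks, however, each agent responds to its own neighbourhood.

Mondal et al. [2022] modelled such systems by an arbitrary doubly stochastic matrix (DSM) and asked whether ordinary MFC remains accurate. They proposed affine rewards as a sufficient condition and left general rewards open. Two questions lie behind their work and the literature that followed. For which models can the network be ignored? For the remaining models, which efficient method should replace MFC?

We answer both questions for networks of large degree. The network can be ignored exactly when a certain convex-potential bound is tight. In every other model, no polynomial-time method has vanishing error unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

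### 1.1 Contributions

Theorem 1 identifies the worst-case error $\Delta$ of MFC for every model. The benchmark is the best centralized, history-dependent policy. Neither convexity nor a graph limit is assumed.

Theorem 2 is our main result. It shows that *every* model with $\Delta>0$ is NP-hard to approximate within a constant. The model is fixed and only the network is part of the input. We therefore cannot design rewards that encode a hard problem. The reduction uses only the fact that some network beats MFC.

Theorem 3 combines the two: a model is efficiently solvable on all networks of large degree if and only if MFC already solves it. We also show that affine rewards are neither necessary nor sufficient for this. In particular, the approximation theorem of Mondal et al. [2022] does not hold as stated (Remark 1).

### 1.2 Related Works

**Universality of MFC:** Jackson and Lacker [2023] showed, for diffusions with convex costs, that the value on a regular graph converges to the MFC value as the degree grows. Our notion of effective degree appears there and in the work of Basak and Mukherjee [2017] on Potts models. These works give sufficient conditions, whereas ours is also necessary.

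**Network-Aware Approximations:** Graphon and non-exchangeable MFC retain the network in the limit problem [Hu et al., 2022, Mekkaoui and Pham, 2026]. Sparse graphs are treated by Fabian et al. [2025] and Schmidt and Cui [2026]. Theorem 2 limits the worst-case guarantees available to any such method.

**Complexity Dichotomies:** Hardness results for decentralized control usually treat the model as part of the input [Bernstein et al., 2002]. Closer to our work are dichotomies for constraint satisfaction on finite domains. Jonsson et al. [2009] showed that Max CSP with a single relation is either trivial or hard to approximate, and Thapper and Živný [2016] classified all finite-valued languages. Those reductions may attach constraints to variables freely. Here each agent carries exactly one payoff term, which is a nonlinear function of a weighted average. Each agent must also exert exactly as much influence as it receives. Those results therefore do not apply.

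**Techniques:** We reduce from Smooth Label Cover [Khot, 2002, Guruswami et al., 2016]. Its encoding by linear constraints and the two-list decoding in Appendix H follow Guruswami et al. [2016] and Briët et al. [2017]. Turning a fixed finite instance into a long-code gadget is in the spirit of Raghavendra [2008]. The auxiliary Lemma 2 uses the known device of conditioning on a small random sample [Raghavendra and Tan, 2012]. The new ingredients are the extremal slope argument of Appendix B and the operator inequality of Lemma 6.

## 2 Cooperative MARL with Non-Uniform Interaction

Let $\mathcal X,\mathcal U$ be finite state and action spaces, $k\triangleq|\mathcal X||\mathcal U|$ and $\mathcal Z\triangleq\mathcal P(\mathcal X\times\mathcal U)$. Time runs over $\mathbb T\triangleq\{t\in\mathbb Z:0\le t<T\}$, where $T\le\infty$. A *model* consists of these sets, a discount factor $\gamma\in(0,1]$, an initial distribution $\mu_0$, and functions
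$$r:\mathcal X\times\mathcal U\times\mathcal Z\to\mathbb R,\qquad P:\mathcal X\times\mathcal U\times\mathcal Z\to\mathcal P(\mathcal X).$$

A *network* is an $N\times N$ DSM $W$. Agent $i$ has state $x_t^i$, takes action $u_t^i$, and faces the local mean-field
$$z_t^i\triangleq\sum_{j=1}^NW(i,j)\,\delta_{(x_t^j,u_t^j)}.$$
Initial states are independent with law $\mu_0$. Given the history, the next states are drawn independently as $x_{t+1}^i\sim P(x_t^i,u_t^i,z_t^i)$.

A joint policy $\boldsymbol\pi$ may randomize and may use $W$ and the histories of all agents. We write
$$v_{\rm MARL}(W,\boldsymbol\pi)\triangleq\frac1N\sum_{i=1}^N\sum_{t\in\mathbb T}\gamma^t\,\mathbb E\,r(x_t^i,u_t^i,z_t^i),\qquad v^*_{\rm MARL}(W)\triangleq\sup_{\boldsymbol\pi}v_{\rm MARL}(W,\boldsymbol\pi).$$

The *effective degree* is $d(W)\triangleq N/\sum_{i,j}W(i,j)^2$. It equals $d$ for the normalized adjacency matrix of a $d$-regular graph, and it is always at least $1/\max_{i,j}W(i,j)$.

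## 3 Mean-Field Control

A *flow* is an element of $\mathcal M\triangleq\mathcal Z^{\mathbb T}$. This set is convex, and compact in the product topology. Consider one agent whose state-action law is the flow $m$ and whose environment is the flow $z$. Its return is
$$R(m,z)\triangleq\sum_{t}\gamma^t\sum_{x,u}m_t(x,u)\,r(x,u,z_t).$$
Writing $m_t^{\mathcal X}$ for the state marginal, define
$$\mathrm{def}_0(m,z)\triangleq|m_0^{\mathcal X}-\mu_0|_1,\qquad \mathrm{def}_{t}(m,z)\triangleq\Big|m_{t}^{\mathcal X}-\sum_{x,u}m_{t-1}(x,u)P(x,u,z_{t-1})\Big|_1\quad(t\ge1).$$
The pair $(m,z)$ is *consistent* if all these defects vanish. Equivalently, $m$ is generated in the environment $z$ by a *local policy* $\pi_t:\mathcal X\to\mathcal P(\mathcal U)$, $t\in\mathbb T$. Let $\mathcal C$ be the set of consistent pairs.

MFC requires the agent and its environment to coincide:
$$v^*_{\rm MF}\triangleq\max\{R(m,m):(m,m)\in\mathcal C\}.$$
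Let $\boldsymbol\pi^*_{\rm MF}$ be the joint policy in which every agent independently follows one maximizing local policy. It depends on neither $N$ nor $W$.

We now let the agent and its environment differ, and compensate with a convex potential:
$$\bar v\triangleq\inf_{\varphi}\max_{(m,z)\in\mathcal C}\big[R(m,z)+\varphi(m)-\varphi(z)\big],\qquad\Delta\triangleq\bar v-v^*_{\rm MF}.\tag{1}$$
The infimum is over continuous convex functions $\varphi:\mathcal M\to\mathbb R$. Taking $m=z$ shows that $\Delta\ge0$.

## 4 A Dichotomy for Non-Uniform MARL

The following two assumptions are in force throughout.

**Assumption 1.** There are constants $M_R,L_R,L_P$ such that, for all $x,u,z,z'$,
$$|r(x,u,z)|\le M_R,\quad|r(x,u,z)-r(x,u,z')|\le L_R|z-z'|_1,\quad|P(x,u,z)-P(x,u,z')|_1\le L_P|z-z'|_1.$$

No affine, convex or smooth structure is required. Dependence on the state and action marginals of $z$, as in Mondal et al. [2022], is a special case.

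**Assumption 2.** $S_\gamma\triangleq\sum_{t\in\mathbb T}\gamma^t(1+L_P)^t<\infty$.

This always holds for a finite horizon. For an infinite horizon it reads $\gamma(1+L_P)<1$, which follows from the condition $\gamma S_P<1$ of Mondal et al. [2022].

**Theorem 1.** There is a constant $C$, depending only on the model, such that every network $W$, with $d=d(W)$, satisfies
$$v^*_{\rm MF}-Cd^{-1/2}\le v_{\rm MARL}(W,\boldsymbol\pi^*_{\rm MF})\le v^*_{\rm MARL}(W)\le v^*_{\rm MF}+\Delta+Cd^{-1/4}.$$
Moreover,
$$\lim_{d\to\infty}\ \sup_{W:\,d(W)\ge d}\big|v^*_{\rm MARL}(W)-v^*_{\rm MF}\big|=\Delta.$$

Thus MFC is asymptotically optimal on all networks exactly when $\Delta=0$. Our main result covers all the other models.

**Theorem 2.** Fix any model with $\Delta>0$. There are constants $v_0<v_1$ such that the following problem is NP-hard for every $\alpha\in(0,1)$. Given a rational $N\times N$ network $W$ with all entries at most $N^{\alpha-1}$, distinguish
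$$v^*_{\rm MARL}(W)\ge v_1\qquad\text{from}\qquad v^*_{\rm MARL}(W)\le v_0.$$

In these networks every agent averages over at least $N^{1-\alpha}$ others, so random fluctuations are negligible. The difficulty lies in deciding which agents should behave differently from one another.

**Example 1 ($\Delta=0$).** Let $P$ be independent of $z$.

(a) Suppose $r=f(x,u)+(\mathbf Qz)(x,u)$, where $\mathbf Q$ is symmetric positive semidefinite (PSD). Such a reward favours coordination. For $\varphi(m)=\frac12\sum_t\gamma^tm_t^\top\mathbf Qm_t$, the bracket in (1) equals
$$R(m,m)-\tfrac12\sum_t\gamma^t(m_t-z_t)^\top\mathbf Q(m_t-z_t)\le v^*_{\rm MF}.$$

(b) Suppose $r=f(x,u)+h(z)$ for an arbitrary Lipschitz function $h$. Consistency is a linear condition on $m$ alone. If the flows $m^i$ satisfy it, so do the flows $z^i=\sum_jW(i,j)m^j$. The column sums of $W$ give $\sum_iR(m^i,z^i)=\sum_iR(z^i,z^i)\le Nv^*_{\rm MF}$. Hence $\Delta=0$ by Lemmas 1 and 3 in Appendix A.

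**Example 2 ($\Delta>0$).** Let $\mathcal X=\mathcal U=\{0,1\}$, $T=2$, $\gamma=1$, $\mu_0=\delta_0$ and $r=x$. An agent playing $u$ moves to state $1$ with probability equal to the local mass of action $1-u$. MFC earns $\max_p2p(1-p)=1/2$, whereas a balanced complete bipartite network earns $1$. So $\Delta=1/2$, although the reward is affine.

**Remark 1.** Theorem 1 of Mondal et al. [2022] asserts an $\mathcal O(N^{-1/2})$ error for affine rewards and every DSM. Take one action, $\mathcal X=\{0,1\}$, $r=x$ and $\gamma=1/4$. Let an agent in state $x$ move to state $1$ with probability equal to the local mass of state $1-x$. Their hypotheses hold.

Start two equal disjoint cliques in states $0$ and $1$ respectively. All agents are in state $0$ from time $1$ onward, while the mean-field distribution stays uniform. The error is $1/6$ for every even $N$. Their proof substitutes the global distribution for the local one in the transition law. With independent uniform initial states, $W=I$ gives the same error, so a condition on the degree is needed.

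### 4.1 Proof Outline

We sketch the proof of Theorem 2.

*Step 0:* We replace the stochastic problem by a deterministic optimization over one flow per agent (Lemmas 1–3).

*Step 1:* We introduce a class of *background* networks that is closed under a product with any regular graph. We perturb them by matrices of operator norm at most $\delta$, and let $\sigma$ be the best possible gain in value per unit of $\delta$. If $\Delta>0$, then $0<\sigma<\infty$ (Lemma 4).

*Step 2:* We combine a nearly extremal perturbation with a Label Cover instance. If the instance is satisfiable, the new network still gains almost $\sigma\delta$.

*Step 3:* Suppose the instance is far from satisfiable. For any choice of flows, nearly the same mean-fields can then be produced by a perturbation of *strictly smaller* norm (Lemma 6).

*Step 4:* The smaller perturbation belongs to the class defining $\sigma$. Its gain therefore falls short of $\sigma\delta$ by a constant. This gives the gap without any description of the optimal policies.

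## 5 Consequences for Learning Algorithms

A *controller* is a randomized polynomial-time algorithm that receives $W$ and the history and returns a joint action. It may know the model, and it may run any polynomial-time training procedure. Call a model *efficiently solvable* if, for every $\epsilon>0$, there are a number $d_0$ and a controller that is $\epsilon$-optimal on all rational networks with $d(W)\ge d_0$.

**Theorem 3.** Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Consider a model in which $\mu_0,r,P$ can be evaluated in time polynomial in the length of a rational argument and the number of output bits. The model is efficiently solvable if and only if $\Delta=0$.

*Proof.* Let $\Delta=0$. The MFC return is continuous in the local policy, so a finite rational table, followed by a fixed action, is $\epsilon/2$-optimal for MFC. By Lemma 2(a) and Theorem 1, it is $\epsilon$-optimal once $d(W)$ is large.

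Let $\Delta>0$, and suppose a controller exists for $\epsilon=(v_1-v_0)/4$. Returns are bounded, and their tails beyond a constant time are uniformly small. A constant number of simulated, truncated episodes therefore estimates the controller's value within $\epsilon$ with probability at least $2/3$. This decides the problem of Theorem 2 for all large $N$, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## 6 Conclusion

On doubly stochastic networks of large degree, every model is either solved by ordinary MFC or NP-hard to approximate, and (1) separates the two cases. Network-aware methods can still improve on MFC. When $\Delta>0$, however, an efficient method with vanishing error must exploit further structure of the network.

Our hard networks are weighted and directed, and the gap $v_1-v_0$ is not explicit. We have not optimized the exponent $1/4$. Undirected networks, and infinite horizons beyond Assumption 2, are not covered by our hardness proof.

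## Appendix A: Proof of Theorem 1

We write $\mathbb E_i$ for a uniform average over a finite index $i$. The matrix $J_\Omega$ averages over a finite set $\Omega$, and $J_{N_0}\triangleq J_{[N_0]}$.

### A.1 The Deterministic Problem

Put $\Lambda\triangleq(M_R+L_R)S_\gamma$ and
$$F(m,z)\triangleq R(m,z)-\Lambda\sum_t\gamma^t\,\mathrm{def}_t(m,z).$$
The function $F$ is continuous on $\mathcal M^2$, concave in $m$, and Lipschitz in $z$ for the norm $\sum_t\gamma^t|z_t|_1$. For a *profile* $\mathbf m=(m^i)\in\mathcal M^N$, let $(W\mathbf m)^i\triangleq\sum_jW(i,j)m^j$ and
$$\Phi(W,\mathbf m)\triangleq\mathbb E_iF(m^i,(W\mathbf m)^i),\qquad V(W)\triangleq\sup_{\mathbf m}\Phi(W,\mathbf m).$$
A profile is consistent if all pairs $(m^i,(W\mathbf m)^i)$ are consistent. Any choice of local policies, one per agent, generates a unique consistent profile by recursion in $t$.

The next three lemmas are proved in Appendices C–E.

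**Lemma 1.** (a) $V(W)$ is attained at a consistent profile. In particular, $v^*_{\rm MF}=\max_mF(m,m)$. (b) $V(W\otimes J_{N_0})=V(W)$ for every $N_0$.

**Lemma 2.** Let $d=d(W)$. (a) If local policies $\boldsymbol\pi$ generate $\mathbf m$, then $|v_{\rm MARL}(W,\boldsymbol\pi)-\Phi(W,\mathbf m)|\le\Lambda\sqrt{k/d}$. (b) $|v^*_{\rm MARL}(W)-V(W)|\le Cd^{-1/4}$, where $C$ depends only on the model.

**Lemma 3.** $\sup_WV(W)=\bar v$, where the supremum is over networks of all sizes.

### A.2 Proof of the Theorem

The policy $\boldsymbol\pi^*_{\rm MF}$ generates a constant profile of value $v^*_{\rm MF}$. Lemma 2(a) gives the first inequality, and Lemmas 2(b) and 3 give the last.

For any $W$, we have $d(W\otimes J_{N_0})\ge N_0$. By Lemmas 1(b) and 2(b), $v^*_{\rm MARL}(W\otimes J_{N_0})\to V(W)$ as $N_0\to\infty$. Lemma 3 now gives the stated limit. ∎

## Appendix B: Proof of Theorem 2

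Index the coordinates of a flow by $c=(t,x,u)$. Let $w_c$ be proportional to $\gamma^t$, with $\sum_cw_c=1$. After scaling the reward, we may assume that
$$|F(m,z)-F(m,z')|\le\sum_cw_c|z_c-z'_c|.$$
Extend $F$ to all bounded real sequences $z$ by the formula $\sup_{z'\in\mathcal M}[F(m,z')-\sum_cw_c|z_c-z_c'|]$. The extension satisfies the same inequality, and it defines $\Phi$ and $V$ for every real square matrix.

Norms and inner products of functions refer to the uniform probability measure. For a matrix, $\|\cdot\|$ is the $L^2$ operator norm, which equals $1$ for a DSM. The $c$-th coordinate of a profile is a function $m_c$ from the agents to $[0,1]$. Thus
$$|\Phi(W,\mathbf m)-\Phi(W',\mathbf m)|\le\sum_cw_c\|(W-W')m_c\|_1\le\|W-W'\|.\tag{2}$$

### B.1 Backgrounds and Signals

Since $\Delta>0$, Lemma 3 provides a network $K^\circ$ and a rational $\beta\in(0,1)$ with $V(K^\circ)\ge v^*_{\rm MF}+3\beta$.

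A *background* consists of finite sets $B$ and $\Omega$, a DSM $K_b$ on $\Omega$ for each $b\in B$, and a symmetric PSD DSM $H$ on $B$. Its agents form the set $B\times\Omega$, and the sets $\{b\}\times\Omega$ are its *blocks*. Let $K$ be the block-diagonal matrix with blocks $K_b$, and let $\bar J\triangleq I_B\otimes J_\Omega$. For $\rho\in[0,1-\beta]$, define
$$W_\rho\triangleq\rho K+(1-\beta-\rho)\bar J+\beta\,H\otimes J_\Omega,\qquad g(\rho)\triangleq\sup_{\text{backgrounds}}V(W_\rho).$$

An *$L$-signal* for a background is a real matrix $A=(A_{bb'})$ on $B\times\Omega$ such that
$$A\bar J=\bar JA=0,\qquad\|A\|\le1,\qquad\|A_{bb'}\|\le L\,H(b,b')\quad\text{for all }b,b'.$$
Let $\Gamma(\delta,L)$ be the supremum of $V(W_\rho+\delta A)$ over all backgrounds and their $L$-signals. Put
$$\sigma\triangleq\sup_{L\ge1}\ \limsup_{\delta\downarrow0}\frac{\Gamma(\delta,L)-g(\rho)}{\delta}.\tag{3}$$
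By (2), $\sigma\le1$. The next two lemmas are proved in Appendices F and G.

**Lemma 4.** There is $\rho\in(0,1-\beta)$ for which $\sigma>0$.

We fix this $\rho$.

**Lemma 5.** For all $L\ge1$ and $\xi>0$ there is $L_1$ with the following property. For any background, $L$-signal $A$ and profile $\mathbf m$, there is an $L$-signal $\tilde A$ such that $\sum_cw_c\|(\tilde A-A)m_c\|_1\le\xi$ and every entry of $\tilde A_{bb'}$ has absolute value at most $L_1H(b,b')/|\Omega|$.

### B.2 Lifting by a Label Cover Instance

A Label Cover instance is a regular undirected graph on a vertex set $\mathcal V$, together with a map $\psi_{e,v}:[n]\to[n']$ for each edge $e$ and each endpoint $v$ of $e$. A labelling $\ell:\mathcal V\to[n]$ satisfies $e=(v,v')$ if $\psi_{e,v}(\ell(v))=\psi_{e,v'}(\ell(v'))$. We use the following result of Guruswami et al. [2016], as stated in Theorem 2.1 of the arXiv version of Briët et al. [2017].

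**Smooth Label Cover.** For all $\zeta,\chi>0$ there are integers $n,n'$, and an integer $q$ depending only on $\zeta$, for which it is NP-hard to distinguish:

- YES: some labelling satisfies all edges;
- NO: every labelling satisfies less than a $\zeta$ fraction of the edges.

This holds for instances in which every map $\psi_{e,v}$ is at most $q$-to-one, and $\Pr_{e\ni v}[\psi_{e,v}(l)=\psi_{e,v}(l')]\le\chi$ for all $v$ and all $l\ne l'$.

Let $G$ be the random-walk matrix of the graph. Then $\bar G\triangleq(I+G)/2$ is a symmetric PSD DSM. For a family $y=(y_{v,l})$ in a Hilbert space, put $\|y\|^2\triangleq\mathbb E_v\sum_l\|y_{v,l}\|^2$ and
$$Q(y)\triangleq\frac1{4q}\,\mathbb E_{e=(v,v')}\sum_{s\in[n']}\Big\|\sum_{l\in\psi_{e,v}^{-1}(s)}y_{v,l}-\sum_{l\in\psi_{e,v'}^{-1}(s)}y_{v',l}\Big\|^2.\tag{4}$$
Cauchy–Schwarz gives $Q(y)\le\|y\|^2$. Define a symmetric matrix $D$ on $\mathcal V\times[n]$ by $\langle y,Dy\rangle=\|y\|^2-Q(y)$. Then
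$$0\preceq D\preceq I,\qquad|D(vl,v'l')|\le2\bar G(v,v').\tag{5}$$
For $v\ne v'$, the entry bound follows by expanding (4). For $v=v'$, it follows from $\bar G(v,v)\ge1/2$.

For $f:\Omega^n\to\mathbb R$, let $f^{(l)}(\omega)\triangleq\mathbb E[f\mid\omega_l=\omega]-\mathbb Ef$. If $f$ has mean zero, put $f^\perp\triangleq f-\sum_lf^{(l)}(\omega_l)$. By orthogonality, $\|f\|_2^2=\sum_l\|f^{(l)}\|_2^2+\|f^\perp\|_2^2$.

The *lift* of a background has block set $B\times\mathcal V$, with $\Omega^n$ in place of $\Omega$, and matrices $K'_{b,v}\triangleq K_b^{\otimes n}$ and $H'\triangleq H\otimes\bar G$. It is again a background, and we call its network $W'_\rho$. The lift of an $L$-signal $A$ is
$$(A'f)_{b,v}(\boldsymbol\omega)\triangleq\sum_{l}\sum_{b',v',l'}D(vl,v'l')\,\big(A_{bb'}f_{b',v'}^{(l')}\big)(\omega_l).\tag{6}$$
Thus $A'$ acts as $A\otimes D$ on the components $f^{(l)}_{b,v}$ and vanishes on their orthogonal complement. By (5), it is a $2nL$-signal for the lifted background. Its entry at $((b,v,\boldsymbol\omega),(b',v',\boldsymbol\omega'))$ is
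$$|\Omega|^{1-n}\sum_{l,l'}D(vl,v'l')\,A_{bb'}(\omega_l,\omega'_{l'}).\tag{7}$$

Let $\mathcal H$ be the space of functions on $B\times\mathcal V\times\Omega^n$ that have mean zero on every block. For $f\in\mathcal H$, define
$$\mathcal E(f)\triangleq\mathbb E_{b,v}\|f_{b,v}^\perp\|_2^2+\mathbb E_b\,Q\big((f^{(l)}_{b,v})_{v,l}\big).$$
Since $\|A\|\le1$ and $D^2\preceq D$,
$$\|A'f\|_2^2\le\|f\|_2^2-\mathcal E(f).\tag{8}$$

The following lemma is proved in Appendix H. Its constants do not depend on $B$ or $\Omega$.

**Lemma 6.** For every $\eta\in(0,1]$ there are $\zeta,\chi>0$ and $\lambda\in(0,1]$ with the following property. Take any NO instance with these parameters, any $B$ and $\Omega$, and any functions $h_c\in\mathcal H$ with $|h_c|\le1$. Then there is a block-diagonal operator $X$ on $\mathcal H$ such that
$$\sum_cw_c\|Xh_c\|_2^2\le\eta^2,\qquad\langle f,Xf\rangle\ge\|f\|_2^2-\frac2\lambda\mathcal E(f)\quad\text{for all }f\in\mathcal H.\tag{9}$$

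### B.3 Proof of the Theorem

**Constants.** We make the following choices in order.

1. Apply Lemma 6 with $\eta=\sigma/4$. This fixes $\zeta,\chi,\lambda$, and hence $n$. Put $\theta\triangleq\lambda/8$ and $\xi\triangleq\sigma\theta/20$.
2. Choose $L$ for which the upper limit in (3) exceeds $\sigma-\xi$. Take $L_1$ from Lemma 5.
3. Using (3) for both $L$ and $4nL$, choose $0<\delta\le\beta/(2n^2L_1)$ such that $\Gamma(\delta,L)>g(\rho)+(\sigma-\xi)\delta$ and
$$\Gamma(\delta',4nL)\le g(\rho)+(\sigma+\xi)\delta'\quad\text{for all }0<\delta'\le\delta.\tag{10}$$
4. Using Lemma 5 and (2), fix a background, a profile $\mathbf m$, and an $L$-signal $A$ obeying the entry bound of Lemma 5, such that
$$\Phi(W_\rho+\delta A,\mathbf m)\ge g(\rho)+(\sigma-2\xi)\delta.\tag{11}$$

All these objects depend only on the model.

**Reduction.** Map a Label Cover instance to $W'\triangleq W'_\rho+\delta A'$. The number of agents is linear in $|\mathcal V|$. By (5) and (7), each entry of $\delta A'$ is bounded in absolute value by the corresponding entry of $\beta H'\otimes J_{\Omega^n}$. The rows and columns of $A'$ sum to zero. Hence $W'$ is a DSM.

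**YES instances.** Let $\ell$ satisfy all edges, and put $m'^{\,(b,v,\boldsymbol\omega)}\triangleq m^{(b,\omega_{\ell(v)})}$. The vector $y_{v,l}=\mathbf 1[l=\ell(v)]$ has $Q(y)=0$, so $Dy=y$. By (6),
$$(A'\mathbf m')^{(b,v,\boldsymbol\omega)}=(A\mathbf m)^{(b,\omega_{\ell(v)})}.$$
The same identity holds for each of the three terms of $W'_\rho$. So $\Phi(W',\mathbf m')$ equals the left side of (11), and
$$V(W')\ge g(\rho)+(\sigma-2\xi)\delta.\tag{12}$$

**NO instances.** Let $\mathbf m'$ be any profile. Obtain $h_c$ from $m'_c$ by subtracting its block means, and take $X$ from Lemma 6. For $f\in\mathcal H$, (9) gives
$$\|(I+\theta X)f\|_2^2\ge\|f\|_2^2+2\theta\langle f,Xf\rangle\ge(1+2\theta)\|f\|_2^2-\tfrac12\mathcal E(f).$$
By (8), the right side is at least $(1+2\theta)\|A'f\|_2^2$, and also at least $\frac12\|f\|_2^2$. Therefore $Y\triangleq(I+\theta X)^{-1}$ exists, is block-diagonal, and satisfies
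$$\|Y\|\le\sqrt2,\qquad\|A'Y\|\le(1+2\theta)^{-1/2}.$$

Extend $Y$ by zero to functions that are constant on blocks. Then $A''\triangleq\sqrt{1+2\theta}\,A'Y$ is a $4nL$-signal for the lifted background. We have $\delta A'Y=\delta'A''$, where
$$\delta'\triangleq\delta(1+2\theta)^{-1/2}\le(1-\theta/2)\delta.$$
On $\mathcal H$, $A'-A'Y=\theta A'YX$. Hence
$$\sum_cw_c\|(A'-A'Y)m'_c\|_1\le\theta\sum_cw_c\|Xh_c\|_2\le\theta\sigma/4.$$
By (2) and (10),
$$\Phi(W',\mathbf m')\le\Gamma(\delta',4nL)+\frac{\delta\theta\sigma}4\le g(\rho)+\Big(\sigma+\xi-\frac{\sigma\theta}4\Big)\delta.$$
Since $\mathbf m'$ was arbitrary and $\sigma\theta/4=5\xi$,
$$V(W')\le g(\rho)+(\sigma-4\xi)\delta.\tag{13}$$

**Rational entries.** Keep $B,\Omega,\beta,n$ fixed. The data $(\rho,K,H,\delta A)$ lie in the rational polytope defined by these conditions:

- $0\le\rho\le1-\beta$, and $H$ and all $K_b$ are DSMs;
- each $\delta A_{bb'}$ has zero row and column sums, and entries of absolute value at most $\beta H(b,b')/(2n^2|\Omega|)$.

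At every point of this polytope, the construction yields a DSM $W'$. Because $\|D\|,\|\bar G\|\le1$, this matrix depends continuously on the data in operator norm, uniformly over instances. Replace the data by a rational point of the polytope that moves $W'$ by at most $\xi\delta/2$. By (2), (12) and (13), a gap of $\xi\delta$ remains. The reduction stores finitely many rational numbers and runs in polynomial time.

**Large degree.** If $W'$ has $N'$ agents, output $W'\otimes J_{N_0}$. Here $N_0$ is the larger of $(N')^{\lceil1/\alpha\rceil}$ and a constant ensuring $CN_0^{-1/4}\le\xi\delta/4$. The output has $N=N'N_0$ agents and entries at most $1/N_0\le N^{\alpha-1}$. By Lemmas 1(b) and 2(b), its optimal MARL value is within $\xi\delta/4$ of $V(W')$. This gives fixed thresholds with $v_1-v_0=\xi\delta/2$. ∎

## Appendix C: Proof of Lemma 1

(a) A maximizer $\mathbf m$ exists by compactness. Let $\pi_t^i(x)$ be the conditional action law under $m_t^i$, chosen arbitrarily at states of mass zero. Let $\tilde{\mathbf m}$ be the consistent profile generated by these policies. Put
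$$y_t\triangleq\mathbb E_i|m_t^i-\tilde m_t^i|_1,\qquad e_t\triangleq\mathbb E_i\,\mathrm{def}_t(m^i,(W\mathbf m)^i).$$
The two profiles use the same policies, so $y_t$ is also the average distance between their state marginals. By the column sums of $W$, the average distance between their mean-fields is at most $y_t$. Hence $y_t\le e_t+(1+L_P)y_{t-1}$, with $y_{-1}=0$.

It follows that $\sum_t\gamma^ty_t\le S_\gamma\sum_t\gamma^te_t$. The average returns of the two profiles therefore differ by at most $\Lambda\sum_t\gamma^te_t$, which is the penalty paid by $\mathbf m$. So $\tilde{\mathbf m}$ is also a maximizer. The case $N=1$ gives the formula for $v^*_{\rm MF}$.

(b) Copying each flow $N_0$ times preserves the value. Conversely, the $N_0$ copies of an agent all face the same mean-field. Averaging their flows changes no mean-field, and by concavity it does not decrease $\Phi$. ∎

## Appendix D: Proof of Lemma 2

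(a) Consider independent auxiliary agents, where agent $i$ uses its local policy in the deterministic environment $(W\mathbf m)^i$. Its flow is $m^i$. Couple it to the real agent $i$ with the same initial state, equal actions whenever the states agree, and maximally coupled transitions.

Let $p_t$ be the average probability that the two states differ, and put $y_t\triangleq2p_t+\sqrt{k/d}$. Independence of the auxiliary agents and Cauchy–Schwarz give
$$\mathbb E_i\mathbb E|z_t^i-(W\mathbf m)_t^i|_1\le y_t.$$
Thus $p_{t+1}\le p_t+L_Py_t/2$, and so $y_t\le(1+L_P)^t\sqrt{k/d}$. The average expected rewards at time $t$ differ by at most $(M_R+L_R)y_t$. Summing over $t$ proves (a).

(b) The lower bound on $v^*_{\rm MARL}$ follows from (a) and Lemma 1(a). For the upper bound, fix any joint policy.

Independently of the system, form a set $\mathcal S$ by including each pair $(j,t)$ independently with probability $s_t\triangleq d^{-1/2}(t+1)^{-2}$. Then $\mathbb E|\mathcal S|\le2Nd^{-1/2}$. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal S$ and $\{(x_t^j,u_t^j):(j,t)\in\mathcal S\}$. Define a random profile by
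$$m_t^j\triangleq\mathbb E[\delta_{(x_t^j,u_t^j)}\mid\mathcal G],\qquad\bar z^i_t\triangleq(W\mathbf m)^i_t=\mathbb E[z_t^i\mid\mathcal G].$$

The $\mathcal G$-measurable estimator $s_t^{-1}\sum_{j:(j,t)\in\mathcal S}W(i,j)\delta_{(x_t^j,u_t^j)}$ of $z_t^i$ has mean squared Euclidean error at most $s_t^{-1}\sum_jW(i,j)^2$. The conditional expectation does at least as well, so
$$\mathbb E_i\mathbb E|z_t^i-\bar z_t^i|_1\le(t+1)\sqrt k\,d^{-1/4}.\tag{14}$$

Put $\varepsilon_0^i\triangleq\delta_{x_0^i}-\mu_0$ and $\varepsilon_t^i\triangleq\delta_{x_t^i}-P(x_{t-1}^i,u_{t-1}^i,z_{t-1}^i)$ for $t\ge1$. Fix sign vectors $a^i\in\{\pm1\}^{\mathcal X}$. Given the past, the variables $a^i\cdot\varepsilon^i_t$ are independent and centred, and each has a range of length at most $2$. By Hoeffding's lemma, their sum is sub-Gaussian with variance proxy $N$.

Given $\mathcal S$, the signs of the vectors $\mathbb E[\varepsilon_t^i\mid\mathcal G]$ form one of at most $k^{|\mathcal S|}$ patterns. The maximal inequality for sub-Gaussian variables yields
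$$\mathbb E_i\mathbb E\big|\mathbb E[\varepsilon_t^i\mid\mathcal G]\big|_1\le\frac1N\mathbb E\sqrt{2N|\mathcal S|\log k}\le2\sqrt{\log k}\,d^{-1/4}.\tag{15}$$

By (14) and (15),
$$\mathbb E_i\mathbb E\,\mathrm{def}_t(m^i,\bar z^i)\le\big(2\sqrt{\log k}+L_Pt\sqrt k\big)d^{-1/4}.$$
Replacing $z_t^i$ by $\bar z_t^i$ in the reward at time $t$ costs at most $L_R$ times the bound in (14), and turns the expected return into $\mathbb E_i\mathbb E\,R(m^i,\bar z^i)$. Since $\sum_t\gamma^t(t+1)<\infty$, the value of the policy is at most $\mathbb E\,\Phi(W,\mathbf m)+Cd^{-1/4}\le V(W)+Cd^{-1/4}$. ∎

## Appendix E: Proof of Lemma 3

For convex $\varphi$, double stochasticity gives $\mathbb E_i\varphi((W\mathbf m)^i)\le\mathbb E_i\varphi(m^i)$. Applying this to a consistent maximizer shows that $V(W)\le\bar v$.

For the converse, write the maximum in (1) as a maximum over probability measures $\nu$ on the compact set $\mathcal C$. The minimax theorem [Sion, 1958] exchanges it with the infimum. Since the convex functions form a cone, we obtain $\nu$ with
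$$\int R\,d\nu=\bar v,\qquad\int\varphi(z)\,d\nu\le\int\varphi(m)\,d\nu\quad\text{for all continuous convex }\varphi.$$

On a metrizable compact convex set, two measures ordered in this way are the marginals of a one-step martingale [Strassen, 1965]. So we can draw $(m,z)\sim\nu$, and then $m'$ with the law of $m$ and with $\mathbb E[m'\mid m,z]=z$. Next draw $z'$ so that $(m',z')\sim\nu$.

Partition $\mathcal C$ into finitely many Borel cells of diameter at most $\epsilon$ in each component, using the norm $\sum_t\gamma^t|\cdot|_1$. Discard null cells and pick a point $(m_a,z_a)$ in each cell $a$. Let $p_{ab}$ be the probability that $(m,z)$ lies in cell $a$ and $(m',z')$ lies in cell $b$. The $a$-th row and the $a$-th column have the same sum $p_a$, and $\sum_bp_{ab}m_b/p_a$ is within $2\epsilon$ of $z_a$.

Probability matrices with equal marginals form a rational polytope. After an arbitrarily small perturbation, we may take $p$ rational, with $3\epsilon$ in place of $2\epsilon$. For a suitable $N$, create $Np_a$ agents of type $a$ and give them the flow $m_a$. Set $W(i,j)=p_{ab}/(Np_ap_b)$ when $i,j$ have types $a,b$. This matrix is a DSM. By uniform continuity of $F$, the value of this profile tends to $\bar v$ as $\epsilon\to0$. ∎

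## Appendix F: Proof of Lemma 4

**Choice of $\rho$.** We have $\|K-\bar J\|=\|K(I-\bar J)\|\le1$, so $g$ is $1$-Lipschitz by (2).

At $\rho=0$, the bound $0\preceq H\preceq I$ gives $\|W_0-\bar J\|\le\beta$. Lemma 1 gives $V(\bar J)=v^*_{\rm MF}$. Hence $g(0)\le v^*_{\rm MF}+\beta$.

The background with the single block $K^\circ$ shows that $g(1-\beta)\ge V(K^\circ)-\beta\ge v^*_{\rm MF}+2\beta$. Therefore $g'(\rho)>\beta$ at some $\rho\in(0,1-\beta)$. For every sufficiently small $\delta$, there are then a background and a profile with
$$\Phi\big(W_\rho+\delta(K-\bar J),\mathbf m\big)\ge g(\rho)+\beta\delta.\tag{16}$$

The matrix $K-\bar J$ need not be an $L$-signal for a bounded $L$, since the diagonal of $H$ can be tiny. We reproduce its effect using neighbouring blocks that carry similar flows.

**Colouring the blocks.** Put $\eta=\beta/10$. Choose a finite set $I_0$ of coordinates with $\sum_{c\notin I_0}w_c\le\eta$. Let $Z_b:\mathbb R^{I_0}\to L^2(\Omega)$ send the basis vector $\mathbf 1_c$ to the restriction of $m_c-\bar Jm_c$ to block $b$.

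Take the polar decomposition $Z_b=U_bS_b$, with $S_b=(Z_b^*Z_b)^{1/2}$. Then $\|U_b\|\le1$, $U_b^*Z_b=S_b$, and the range of $U_b$ consists of functions of mean zero. Also $\|S_b\|\le\sqrt{|I_0|}$. We can therefore colour $B$ with $n_0$ colours so that $\|S_b-S_{b'}\|\le\eta$ whenever $b,b'$ share a colour. The number $n_0$ depends only on $|I_0|$ and $\eta$.

Let $a_b$ be the sum of $H(b,b')$ over all $b'$ with the colour of $b$. Call $b$ *bad* if $a_b<\kappa\triangleq\eta/n_0$. Since $H$ is a symmetric PSD DSM, $H-J_B\succeq0$. If $O$ is the set of bad blocks of one colour, then
$$|O|^2/|B|\le\sum_{b,b'\in O}H(b,b')\le\kappa|O|.$$
So at most a fraction $n_0\kappa=\eta$ of all blocks are bad.

**The signal.** If $b$ is not bad and $b'$ has its colour, put
$$A_{bb'}\triangleq\frac{H(b,b')}{a_b}K_bU_bU_{b'}^*.$$
Otherwise put $A_{bb'}=0$. Then $\|\kappa A_{bb'}\|\le H(b,b')$, which implies $\|\kappa A\|\le\|H\|=1$. Also $A\bar J=\bar JA=0$. Hence $\kappa A$ is a $1$-signal.

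Let $c\in I_0$, and let $b$ be a block that is not bad. On this block, $Am_c$ is a convex combination of the functions $K_bU_bS_{b'}\mathbf 1_c$, while $(K-\bar J)m_c$ equals $K_bU_bS_b\mathbf 1_c$. Their $L^2$ distance is at most $\eta$. For all other pairs $(c,b)$, it is at most $2$. Thus
$$\sum_cw_c\|(A-K+\bar J)m_c\|_1\le5\eta=\beta/2.$$
By (2) and (16), $\Gamma(\delta/\kappa,1)\ge g(\rho)+\beta\delta/2$. Since $\kappa$ does not depend on $\delta$, we get $\sigma\ge\kappa\beta/2$. ∎

## Appendix G: Proof of Lemma 5

Let $1/\eta$ be a large integer, and choose a finite set $I_0$ with $\sum_{c\notin I_0}w_c\le\eta$. Consider the functions $f\in\{m_c,Am_c:c\in I_0\}$. Each has $\|f\|_2\le1$. Clip it to $[-1/\eta,1/\eta]$ and round it to a multiple of $\eta$. This changes it by at most $2\eta$ in $L^1$.

The rounded values partition each block into at most $n_0$ cells, where $n_0$ depends only on $\eta$ and $|I_0|$. Merge every cell of relative size below $\eta^2/n_0$ into the largest cell of its block, and give it the rounded values of that cell. This affects at most an $\eta^2$ fraction of the agents and costs at most a further $2\eta$ in $L^1$.

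Let $\Pi$ average over the resulting cells. Each $f$ is within $4\eta$ in $L^1$ of a function fixed by $\Pi$, so $\|f-\Pi f\|_1\le8\eta$. Since $0\le m_c\le1$, also $\|m_c-\Pi m_c\|_2\le\sqrt{8\eta}$ for $c\in I_0$.

The matrix $\tilde A\triangleq\Pi A\Pi$ is an $L$-signal, because $\Pi$ is a block-diagonal contraction with $\Pi\bar J=\bar J\Pi=\bar J$. The identity $\tilde A-A=\Pi A(\Pi-I)+(\Pi-I)A$ gives
$$\sum_cw_c\|(\tilde A-A)m_c\|_1\le\sqrt{8\eta}+10\eta,$$
which is at most $\xi$ for small $\eta$.

Let $\omega,\omega'$ lie in cells $O,O'$ of blocks $b,b'$, with relative sizes $p,p'$. Then
$$|\Omega|\,|\tilde A_{bb'}(\omega,\omega')|=\frac{|\langle\mathbf 1_O,A_{bb'}\mathbf 1_{O'}\rangle|}{pp'}\le\frac{LH(b,b')}{\sqrt{pp'}}.$$
So $L_1=Ln_0/\eta^2$ suffices. ∎

## Appendix H: Proof of Lemma 6

We first show that a bounded, nearly additive function has an influential coordinate.

**Lemma 7.** For every $M\ge1$ there is $\lambda_0>0$, independent of $\Omega$ and $n$, with the following property. If $u:\Omega^n\to\mathbb R$ has mean zero, $\|u\|_2=1$, $|u|\le M$ and $\|u^\perp\|_2^2\le\lambda_0$, then $\max_l\|u^{(l)}\|_2\ge1/(8M+8)$.

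*Proof.* Put $s=8M+8$ and $\sigma_l=\|u^{(l)}\|_2$, and suppose that all $\sigma_l<1/s$. We take $\lambda_0\le1/2$, so that $1/2\le\sum_l\sigma_l^2\le1$.

For independent uniform $\boldsymbol\omega,\boldsymbol\omega'$, let $Y_l=u^{(l)}(\omega_l)-u^{(l)}(\omega'_l)$ and $Y=\sum_lY_l$. The $Y_l$ are independent and symmetric, with $|Y_l|\le2M$ and variance $2\sigma_l^2$. Therefore
$$\mathbb Ee^{sY}\ge\prod_l(1+s^2\sigma_l^2)\ge e^{s^2/4}=e^{s(2M+2)},\qquad\mathbb Ee^{2sY}\le\prod_l(1+4s^2e^{4sM}\sigma_l^2)\le C_M,$$
where $C_M$ depends only on $M$.

Since $|u|\le M$, Chebyshev's inequality applied to $u^\perp(\boldsymbol\omega)-u^\perp(\boldsymbol\omega')$ gives $\Pr[Y>2M+1]\le2\lambda_0$. Hence $\mathbb Ee^{sY}\le e^{s(2M+1)}+\sqrt{2\lambda_0C_M}$. This is a contradiction for small $\lambda_0$. ∎

**Constants.** Choose a finite set $I_0$ with $\sum_{c\notin I_0}w_c\le\eta^2/16$, and let $k_0=|I_0|$. Define
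$$a=\frac{\eta^2}{256k_0^2},\quad M=\frac{8k_0}{\eta\sqrt a},\quad\tau^2=\frac1{4k_0(8M+8)^2},\quad s_0=\frac{384}{a^2\tau^2},\quad\zeta=\frac a{4s_0^2}.$$
The value of $\zeta$ fixes $q$. Now set
$$\chi=\frac a{4q^4s_0^2},\qquad\lambda=\min\Big\{\frac{a\lambda_0(M)}{4k_0},\ \frac{a^2\tau^2}{768q}\Big\}.$$
Suppose that no $X$ satisfies (9). We will construct a labelling that satisfies at least a $\zeta$ fraction of the edges.

**Duality.** The block-diagonal operators obeying the first inequality of (9) form a convex set. The second-moment operators of random $f\in\mathcal H$ with $\mathbb E\|f\|_2^2=1$ form a compact convex set. By the minimax theorem, there is such a random $f$, with finite support, for which
$$\mathbb E\langle f,Xf\rangle+\frac2\lambda\mathbb E\,\mathcal E(f)\le2$$
for every $X$ in the first set. Taking $X=0$ gives $\mathbb E\,\mathcal E(f)\le\lambda$. By homogeneity, every block-diagonal $X$ satisfies
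$$\mathbb E\langle f,Xf\rangle\le\frac2\eta\Big(\sum_cw_c\|Xh_c\|_2^2\Big)^{1/2}.$$
The Riesz representation theorem now gives $p_c\in\mathcal H$ with $\sum_cw_c\|p_c\|_2^2\le4/\eta^2$ and $\mathbb E\langle f,Xf\rangle=\sum_cw_c\langle p_c,Xh_c\rangle$ for all such $X$.

For a block $j=(b,v)$, define a PSD operator on the mean-zero functions on $\Omega^n$ by $\varrho_ju\triangleq\mathbb E[\langle f_j,u\rangle f_j]$. The last identity, applied to one block at a time, says that
$$\varrho_ju=\sum_cw_c\langle p_{c,j},u\rangle\,h_{c,j}.\tag{17}$$
Put $\Theta_j^2\triangleq\sum_cw_c\|p_{c,j}\|_2^2$. Since $|h_c|\le1$, we have
$$\mathbb E_j\operatorname{tr}\varrho_j=1,\qquad\mathbb E_j\Theta_j^2\le4/\eta^2,\qquad\|\varrho_ju\|_\infty\le\Theta_j\|u\|_2.\tag{18}$$

**Many blocks have an influential coordinate.** Let $\Pi_j$ be the orthogonal projection onto the span of $\{h_{c,j}:c\in I_0\}$. By (17),
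$$\operatorname{tr}\varrho_j=\operatorname{tr}(\Pi_j\varrho_j)+\sum_{c\notin I_0}w_c\langle p_{c,j},(I-\Pi_j)h_{c,j}\rangle\le k_0\|\varrho_j\|+\frac\eta4\Theta_j.$$
Averaging gives $\mathbb E_j\|\varrho_j\|\ge1/(2k_0)$. Also $\mathbb E_j\|\varrho_j\|^2\le4/\eta^2$ by (18). By Cauchy–Schwarz, $\|\varrho_j\|\ge1/(4k_0)$ for at least a fraction $\eta^2/(64k_0^2)=4a$ of the blocks.

Discard the blocks with $\Theta_j>2/(\eta\sqrt a)$ or $\mathbb E\|f_j^\perp\|_2^2>\lambda/a$. By Markov's inequality, at least a fraction $2a$ of all blocks remain. Call these blocks *marked*.

Let $u$ be a top unit eigenvector of $\varrho_j$ for a marked block $j$. By (18), $|u|\le M$. Since $\varrho_j\succeq\frac1{4k_0}u\otimes u$, every orthogonal projection $\Pi$ satisfies
$$\|\Pi u\|_2^2\le4k_0\,\mathbb E\|\Pi f_j\|_2^2.\tag{19}$$
In particular, $\|u^\perp\|_2^2\le4k_0\lambda/a\le\lambda_0(M)$. Lemma 7 and (19) then give a label $l$ with $\mathbb E\|f_j^{(l)}\|_2^2\ge\tau^2$.

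**Fixing $b$.** For each $b$, regard $y_{v,l}\triangleq f^{(l)}_{b,v}$ as a vector in the Hilbert space of random functions on $\Omega$. Averaged over $b$, we have $\|y\|^2\le1$ and $Q(y)\le\lambda$.

For at least a fraction $a$ of the indices $b$, the block $(b,v)$ is marked for at least a fraction $a$ of the vertices $v$. By Markov's inequality, one such $b$ also satisfies
$$\|y\|^2\le3/a,\qquad Q(y)\le3\lambda/a.$$
Fix this $b$. Then $\max_l\|y_{v,l}\|\ge\tau$ for at least a fraction $a$ of the vertices.

**Decoding.** Call $v$ *light* if $\sum_l\|y_{v,l}\|^2\le24/a^2$. At most a fraction $a/8$ of the vertices are not light. For a light vertex, the *short list* $\{l:\|y_{v,l}\|\ge\tau/4\}$ has at most $s_0$ elements. The *long list* $\{l:\|y_{v,l}\|\ge\tau/(4q)\}$ has at most $q^2s_0$ elements.

Choose a uniformly random oriented edge $e=(v,v')$. Each of the following events has probability at most $a/4$.

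1. An endpoint is not light. This bound uses the regularity of the graph.
2. At a light endpoint, the map of $e$ is not injective on the long list. By smoothness, the probability is at most $\chi q^4s_0^2$.
3. The sum over $s$ in (4) exceeds $\tau^2/16$. By Markov's inequality, the probability is at most $192q\lambda/(a\tau^2)$.

So with probability at least $a/4$, none of these events occurs and some $l$ has $\|y_{v,l}\|\ge\tau$. Consider such an edge, and let $s=\psi_{e,v}(l)$.

The other members of $\psi_{e,v}^{-1}(s)$ lie outside the long list, so their vectors have total norm at most $\tau/4$. The sum over $\psi_{e,v}^{-1}(s)$ thus has norm at least $3\tau/4$, and the sum over $\psi_{e,v'}^{-1}(s)$ has norm at least $\tau/2$. At most one term of the latter sum belongs to the long list of $v'$, and the other terms contribute at most $\tau/4$. Hence some $l'\in\psi_{e,v'}^{-1}(s)$ belongs to the short list of $v'$.

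Give each light vertex with a nonempty short list an independent uniform label from that list, and label the other vertices arbitrarily. Each edge considered above is satisfied with probability at least $s_0^{-2}$. Some labelling therefore satisfies at least a fraction $a/(4s_0^2)=\zeta$ of the edges. This contradicts the definition of a NO instance. ∎
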